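# The Central Path Is Straight Outside a Set of Length $O(n\log\bar\chi_A+mn\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear program whose real $m\times n$ coefficient matrix $A$ has rank $m$, and whose primal and dual are both strictly feasible. Parametrize its central path by $\log\mu$. We show that the path is nearly straight outside at most $m(n-m)$ intervals of total length $O(n\log\bar\chi_A+mn\log n)$, for every right-hand side and cost. Here $\bar\chi_A$ is the Dikin–Stewart–Todd condition number. Earlier bounds on this length had a factor $n^2$ in front of $\log\bar\chi_A$.

When $\log\bar\chi_A\ge m\log n$, the path can therefore be followed with $O(n\log\bar\chi_A/\log n)$ line segments in a wide neighborhood and with $O(n^{1.5}\log\bar\chi_A)$ in the usual narrow one. The latter is the bound suggested by an open question of Vavasis and Ye. For $n\log n\le\log\bar\chi_A\le n^{O(1)}$, we show that the first bound is worst-case optimal up to a constant factor and the second up to a factor $O(\sqrt{\log n})$. For matrices with polynomially bounded integer entries, the worst-case number of segments in the wide neighborhood is $\Theta(n^2)$.

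## 1 Straight and curved segments

We study the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,\tag{1}$$

and its dual, whose slack vector is $s=c-A^Ty\ge0$. The matrix $A$ is real, $m\times n$, and of rank $m$, with $1\le m<n$. Throughout the paper both problems are assumed strictly feasible. The *central path* consists of the feasible pairs with $x_js_j=\mu$ for all $j$, where $\mu>0$. A path-following method traces a polygonal line near this curve and pays one iteration for each segment.

Vavasis and Ye [18, 19] discovered that the central path consists of $O(n^2)$ alternating straight and curved pieces. A straight piece can be crossed in one step. The length of a curved piece, measured in $\log\mu$, is bounded in terms of a condition number $\bar\chi_A$ that does not involve $b$ or $c$. Their bound on the total curved length is $O(n^3\log(n\bar\chi_A))$, and their iteration count is $\sqrt n$ times this.

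The fifth open question in [18] proposes two savings: there might be only $O(n)$ curved pieces, and each might have length only $O(\log(n\bar\chi_A))$. Together these would give curved length $O(n\log(n\bar\chi_A))$ and $O(n^{1.5}\log(n\bar\chi_A))$ iterations.

Mizuno, Megiddo and Tsuchiya [12] showed that the events counted by Vavasis and Ye can number $n^2/8$. Monteiro and Tsuchiya [13] bounded the curvature integral of [16] by $O(n^{3.5}\log(n\bar\chi^*_A))$, where $\bar\chi^*_A\le\bar\chi_A$ is the infimum of the condition number over column scalings. Dadush, Huiberts, Natura and Végh [6] obtained the second saving up to a logarithm. Allamigeon et al. [2] recovered this bound by studying the least number of segments needed to follow the path, which they call straight line complexity. The remaining factor $n^2$ is the subject of this paper.

A small example shows where that factor comes from. Minimize $\beta y$ subject to $0\le z\le\alpha$ and $z\le y$. On the central path $z$ is roughly $\min(\alpha,\mu/\beta)$, so the path turns near $\mu=\alpha\beta$. In general, a turn can occur whenever $\mu$ passes the product of an optimal primal value and an optimal dual slack. There are up to $m(n-m)$ such products. An ill-conditioned matrix can stretch any one turn over a window of length about $\log\bar\chi_A$.

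We prove that the windows cannot all be stretched. Stretched windows that share a primal value or a dual slack combine to give a vector of minimal support in the row space of $A$, and their lengths add up in the logarithm of its imbalance. This imbalance is at most $\bar\chi_A$. A potential function makes the argument precise.

To state the results, put

$$t=\log(n\bar\chi^*_A),\qquad t'=t+m\log n.$$

The neighborhoods are defined in Section 2, and the wide one is taken with parameter $1/n$. The notation $\tilde O$ hides factors of $\log n$.

| | earlier bound [2, 6] | Theorems 1 and 2 | Theorem 3 |
|---|---|---|---|
| curved length | $\tilde O(n^2t)$ | $O(nt')$ | |
| segments, wide neighborhood | $\tilde O(n^2t)$ | $O(nt'/\log n)$ | $\Omega(nT/\log n)$ |
| segments, narrow neighborhood | $\tilde O(n^{2.5}t)$ | $O(n^{1.5}\sqrt{tt'})$ | $\Omega(n^{1.5}T/\sqrt{\log(nT)})$ |

The lower bounds are attained by matrices with $\log\bar\chi_A\le T$, for any $T$ between $C\log^2n$ and $2^{n/C}$, where $C$ is a constant. The wide lower bound also holds for every self-concordant barrier with polynomially bounded parameter.

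Thus the bounds that Vavasis and Ye's two savings would have given hold whenever $t\ge m\log n$, and in the worst case they are essentially optimal. We do not obtain those bounds for smaller $t$. In that range the bound on the curved length is in fact false, because minimum-cost flow problems can require $\Omega(n^{1.5})$ segments.

Our theorems concern the path itself, but they also bound a known algorithm. Dadush, Ma, Natura and Végh [7] proved that, in a narrow neighborhood of small fixed radius, the trust-region method of [10] uses a number of iterations within a constant factor of the least possible number of segments. Started on the central path, that method therefore takes $O(n^{1.5}\sqrt{tt'})$ iterations. Linear programming has recently been shown to be strongly polynomial by other means, with a large exponent; see [11] and the work of OpenAI cited there. For path following, dependence on $A$ is unavoidable [1, 3].

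Sections 2 and 3 collect facts about the central path and $\bar\chi_A$. Section 4 introduces the potential. Section 5 bounds the curved length, and Section 6 counts segments. Section 7 proves the lower bounds. Sections 8 and 9 treat integer data and flows.

## 2 The central path

We write $\lambda=\log\mu$, and $(x(\lambda),s(\lambda))$ for the central point. As $\lambda\to-\infty$ it converges to an optimal pair. Let $X=\operatorname{diag}(x)$, let $\mathbf 1$ be the vector of ones, and let $x\circ s$ be the entrywise product. **Norms without a subscript are $\infty$-norms.**

For any feasible pair put $\mu=x^Ts/n$. The *narrow* and *wide* neighborhoods are the following sets of feasible pairs:

$$\mathcal N(\beta)=\{\|x\circ s-\mu\mathbf 1\|_2\le\beta\mu\},\qquad \mathcal W(\eta)=\{x\circ s\ge\eta\mu\mathbf 1\}.$$

Both are closed, and $\mathcal N(1/2)\subset\mathcal W(1/2)$.

The coordinates of the path are not monotone, so we use the monotone substitute of [2]. The *gap* of a feasible $x$ is $c^Tx$ minus the optimal value. Define

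$$\hat x_j(\omega)=\max\{x_j: x\text{ feasible with gap at most }\omega\},\qquad \bar x(\lambda)=\hat x(ne^\lambda).$$

**Lemma 1** [2]. *We have $x(\lambda)\le\bar x(\lambda)\le2n\,x(\lambda)$. Each $\bar x_j(\lambda)$ is nondecreasing, and each $e^{-\lambda}\bar x_j(\lambda)$ is nonincreasing.*

PROOF. The gap of $x=x(\lambda)$ is at most $n\mu$. If $x'$ is feasible with gap at most $n\mu$, then

$$x'_js_j\le s^Tx+c^T(x'-x)\le2n\mu,$$

so $x'_j\le2nx_j$. The other claims hold because $\hat x_j$ is nonnegative, nondecreasing and concave. ∎

The velocity of the path is described by

$$p_j=\frac{d\log x_j}{d\lambda},\qquad q_j=\frac{d\log s_j}{d\lambda},\qquad p+q=\mathbf 1.$$

We measure curvedness by

$$\sigma_j=\min(|p_j|,|q_j|),\qquad\sigma=\max_j\sigma_j.$$

Let $Q=Q(\lambda)$ be the orthogonal projection onto the row space of $AX$. Fix optimal vertices $x^*$ and $s^*$. They have at most $m$ and $n-m$ positive entries respectively, and their supports are disjoint. Put $\xi_j=x^*_j/x_j$ and $\zeta_j=s^*_j/s_j$.

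**Lemma 2.** *We have $q=Q\mathbf 1=Q\xi$ and $p=(I-Q)\zeta$. All entries of $\xi$ and $\zeta$ lie in $[0,n]$.*

PROOF. The vectors $p$ and $\mathbf 1-\xi$ lie in the nullspace of $AX$. Since $1/s_j=x_j/\mu$, the vectors $q$ and $\mathbf 1-\zeta$ lie in its row space. Together with $p+q=\mathbf 1$, this gives the identities. It also gives $(\mathbf 1-\xi)^T(\mathbf 1-\zeta)=0$, so $\mathbf 1^T\xi+\mathbf 1^T\zeta=n$. ∎

The *chord* over $[\lambda_1,\lambda_0]$ is the segment joining the corresponding central points $(x^1,s^1)$ and $(x^0,s^0)$. Put

$$d_j=\Big(1-\frac{x^1_j}{x^0_j}\Big)\Big(1-\frac{s^1_j}{s^0_j}\Big)=\big(1-e^{-\int p_j}\big)\big(1-e^{-\int q_j}\big),$$

where the integrals are over $[\lambda_1,\lambda_0]$.

**Lemma 3.**

1. *If $\sum_j|d_j|\le\beta$, the chord lies in $\mathcal N(\beta)$.*
2. *If $\sigma_j<1/2$ on the interval and $\int\sigma_j\le1$, then $|d_j|\le2\int\sigma_j$.*
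3. *The chord lies in $\mathcal W(e^{\lambda_1-\lambda_0})$.*

PROOF. Consider the point of the chord with weight $a$ on $(x^0,s^0)$. It has $\mu=a\mu_0+(1-a)\mu_1\ge a\mu_0$ and

$$x\circ s-\mu\mathbf 1=-a(1-a)\mu_0d.$$

This proves part 1.

In part 2, $p_j$ never equals $1/2$. By continuity and symmetry we may assume $p_j<1/2$ throughout. Then $\sigma_j=|p_j|$ and $q_j>0$. The first factor of $d_j$ has absolute value at most $2\int\sigma_j$, and the second lies in $[0,1]$.

For part 3, the Cauchy–Schwarz inequality gives $x_js_j\ge(a\sqrt{\mu_0}+(1-a)\sqrt{\mu_1})^2\ge\mu_1$, while $\mu\le\mu_0$. ∎

## 3 The parameter $\bar\chi_A$

The condition number is

$$\bar\chi_A=\sup_D\|A^T(ADA^T)^{-1}AD\|_2,$$

where $D$ ranges over positive diagonal matrices, and $\bar\chi^*_A=\inf_D\bar\chi_{AD}$. The neighborhoods and the quantities $p,q,Q,\xi,\zeta$ are invariant under column scaling. In Sections 4–6 we may therefore assume $\bar\chi_A\le2\bar\chi^*_A$.

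For a basis $B$, the matrix $A_B^{-1}A$ is a *tableau*, with rows indexed by $B$. Let $\kappa$ be the largest absolute value of an entry of any tableau. This is the circuit imbalance of [6], and it satisfies $\kappa\le\bar\chi_A\le n\kappa$.

A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector of a subspace of $\mathbb R^n$ is a sum of at most $n$ elementary vectors, each of which agrees with it in sign wherever nonzero [15].

An elementary vector of the row space of $A$ is called a *cocircuit*. Every tableau row is a cocircuit. Conversely, if $h$ is a cocircuit and $h_j\ne0$, then $h/h_j$ is a tableau row. Hence

$$\|h\|\le\kappa|h_j|.\tag{2}$$

The cocircuits of $AX$ are the vectors $Xh$, where $h$ is a cocircuit of $A$.

We also use a classical consequence of the Cauchy–Binet formula, due to Dikin [9] and to Ben-Tal and Teboulle [5]. Choose a basis $B$ with probability proportional to $\det((AX)_B)^2$. Let $T$ be the tableau of $AX$ for this basis, extended by zero rows to an $n\times n$ matrix. Then

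$$Q=\mathbb E\,T.\tag{3}$$

**Lemma 4.** *For all $j,k$ we have $\mathbb E\,T_{jk}^2\le1$ and $|Q_{jk}|\le\kappa\min(x_k/x_j,\,x_j/x_k)$.*

PROOF. Diagonal entries of $T$ are 0 or 1. If $j\ne k$ and $T_{jk}\ne0$, then $B'=B-j+k$ is a basis, and $T_{jk}^2\Pr(B)=\Pr(B')$ by Cramer's rule. The map $B\mapsto B'$ is injective, which proves the first claim. The second follows from (3), the bound $|T_{jk}|\le\kappa x_k/x_j$, and the symmetry of $Q$. ∎

## 4 Linked variables

Fix $\lambda$ and $0<\epsilon\le1$, and put $\Gamma=4n/\epsilon$. Distinct indices $j,k$ are *$\epsilon$-linked* if $|Q_{jk}|\ge\epsilon$. It is essential that the losses in the next two lemmas depend only on $\Gamma$ and not on $\kappa$.

**Lemma 5.** *Suppose $j,k$ are $\epsilon$-linked. Then $AX$ has a cocircuit $u$ and a null vector $g$ whose supports meet exactly in $\{j,k\}$, such that*

$$u_j=g_k=1,\qquad|u_k|\ge1/\Gamma,\qquad\|u\|\le\Gamma,\qquad\|g\|\le\Gamma.$$

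PROOF. Let $r^2$ be the sum of the squared 2-norms of row $j$ and column $k$ of $T$. We have $\mathbb E|T_{jk}|\ge\epsilon$ by (3), and $\mathbb E\,r^2\le2n$ by Lemma 4. Some basis therefore satisfies

$$|T_{jk}|\ge\epsilon/2+r^2/\Gamma.$$

For this basis $j\in B$ and $k\notin B$. Since $|T_{jk}|\le r$, we also have $r\le\Gamma$. Let $u$ be row $j$ of $T$, and let $g$ be the $k$th unit vector minus column $k$ of $T$. Then $u$ vanishes on $B-j$, and $g$ is supported on $B+k$. ∎

The next lemma is a quantitative form of the transitivity of matroid connectivity. Its closest relative is the triangle inequality for circuit ratios in [6].

**Lemma 6.** *Suppose $j,k$ are $\epsilon$-linked. Let $h$ be a cocircuit of $AX$ with $h_j\ne0$ and $h_k=0$. Then $h=h'+h''$, where $h'$ and $h''$ are cocircuits of $AX$ that are nonzero at $k$ and have norm at most $\Gamma^5\|h\|/2$.*

PROOF. Let $R$ be the row space of $AX$. Let $S$ be the support of $h$ and $Z$ its complement, so that $j\in S$ and $k\in Z$. Write $R_Z$ for the space of restrictions to $Z$ of vectors in $R$. Since $h$ is elementary, the kernel of the restriction map $R\to R_Z$ is spanned by $h$.

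Take $u$ and $g$ from Lemma 5, and decompose $u_Z$ into sign-consistent elementary vectors of $R_Z$. One of them, $v$, satisfies

$$|v_k|\ge\frac1{n\Gamma},\qquad\|v\|\le\Gamma,\qquad\operatorname{supp}v\subset\operatorname{supp}u.$$

The vectors of $R$ supported in $S\cup\operatorname{supp}v$ are exactly those whose restriction to $Z$ is a multiple of $v$. They form a plane $P$ containing $h$. For each $i\in S$, the vectors of $P$ that vanish at $i$ form a line, because $h_i\ne0$. Consequently, *a nonzero vector of $P$ that vanishes somewhere on $S$ is a cocircuit.*

Choose $w\in P$ with $w_Z=v$ and $w_j=0$. It is a cocircuit. The supports of $g$ and $v$ meet only in $k$, so the equation $g^Tw=0$ reads

$$\sum_{i\in S}g_iw_i=-v_k.$$

Let $i\in S$ maximize $|w_i|$. Then $|w_i|\ge1/(n^2\Gamma^2)$, and hence $\|w\|\le n^2\Gamma^3|w_i|$.

Set $h''=(h_i/w_i)w$ and $h'=h-h''$. Both are nonzero at $k$, since $h_i\ne0$ and $v_k\ne0$. The vector $h'$ lies in $P$ and vanishes at $i$, so it too is a cocircuit. Both norms are at most $(1+n^2\Gamma^3)\|h\|\le\Gamma^5\|h\|/2$. ∎

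We can now define the potential. Let $\bar X=\operatorname{diag}(\bar x)$. For each nonzero column $j$ of $A$, put

$$\theta_j(\lambda)=\max\Big\{\log\frac{\|h\|}{\|\bar X(\lambda)h\|}:\ h\text{ is a cocircuit of }A,\ h_j\ne0\Big\}.$$

The entry $h_j$ must be nonzero, but it need not be large. There are finitely many cocircuits up to scaling, so $\theta_j$ is continuous. By Lemma 1,

$$\theta_j(\lambda)\text{ is nonincreasing},\qquad\theta_j(\lambda)+\lambda\text{ is nondecreasing}.\tag{4}$$

**Lemma 7.** *If $j,k$ are $\epsilon$-linked at $\lambda$, then both columns are nonzero, and*

$$|\theta_j-\theta_k|\le6\log\Gamma,\qquad-2\log\Gamma\le\theta_j+\log x_j\le\log\kappa.$$

PROOF. The cocircuit $h=X^{-1}u$ from Lemma 5 is nonzero at $j$ and $k$. It has $\|h\|\ge1/x_j$ and $\|\bar Xh\|\le2n\Gamma\le\Gamma^2$. This gives the lower bound on $\theta_j+\log x_j$. The upper bound follows from (2), since $\|\bar Xh\|\ge x_j|h_j|$ for every $h$.

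Now let $h$ attain $\theta_j$. If $h_k\ne0$, then $\theta_k\ge\theta_j$. Otherwise apply Lemma 6 to $Xh$. This writes $h$ as a sum of two cocircuits of $A$ that are nonzero at $k$. One of them, $h'$, has $\|h'\|\ge\|h\|/2$, and

$$\|\bar Xh'\|\le2n\|Xh'\|\le n\Gamma^5\|\bar Xh\|.$$

Thus $\theta_k\ge\theta_j-6\log\Gamma$. Exchanging $j$ and $k$ finishes the proof. ∎

## 5 The length of the curved part

We first show that curvature requires a link between a primal variable and a dual slack that are both near their optimal values.

**Lemma 8.** *Let $0<\delta\le1$ and $\epsilon=\delta/n^2$. If $\sigma_j(\lambda)>\delta$, there are distinct indices $i,l$ with $\xi_i\ge\epsilon$ and $\zeta_l\ge\epsilon$, each of which either equals $j$ or is $\epsilon$-linked to $j$.*

PROOF. By Lemma 2, some $i$ has $|Q_{ji}|\xi_i>\delta/n$. Since $|Q_{ji}|\le1$ and $\xi_i\le n$, both factors are at least $\epsilon$. The identity $p=(I-Q)\zeta$ gives $l$ in the same way. Finally $i\ne l$, because $x^*_i>0$ and $s^*_l>0$. ∎

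We call such a pair $(i,l)$ *live* at $\lambda$. Each member of a live pair is $\epsilon$-linked to some index. At most $N=m(n-m)$ pairs are ever live.

**Lemma 9.** *For $0<\delta\le1$, the set $\{\lambda:\sigma(\lambda)>\delta\}$ is covered by at most $N$ closed intervals of total length at most*

$$L(\delta)=2n\log\kappa+40N\log(4n^3/\delta).$$

PROOF. Let $E=\log\Gamma=\log(4n^3/\delta)$. For nonzero columns $i$ and $l$ with $x^*_i>0$ and $s^*_l>0$, consider the functions

$$\theta_i+\log x^*_i=\theta_i+\log x_i+\log\xi_i,$$

$$\theta_l+\lambda-\log s^*_l=\theta_l+\log x_l-\log\zeta_l.$$

Let $F_i$ and $G_l$ be their truncations to the range $[-3E,\ \log\kappa+E]$. By (4), every $F_i$ is nonincreasing and every $G_l$ is nondecreasing. Therefore

$$\Phi=\sum_lG_l-\sum_iF_i$$

is nondecreasing. Its total increase is at most $n(\log\kappa+4E)$.

Suppose $(i,l)$ is live at $\lambda$. Then $|\log\xi_i|\le E$ and $|\log\zeta_l|\le E$, so by Lemma 7 the truncation changes neither value. Hence

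$$G_l(\lambda)-F_i(\lambda)=\lambda-\log(x^*_is^*_l)+(\theta_l-\theta_i).$$

Moreover $|\theta_l-\theta_i|\le12E$, again by Lemma 7. If the same pair is live at $\lambda<\lambda'$, we subtract the two equations. Since all other terms of $\Phi$ are nondecreasing, we obtain

$$\lambda'-\lambda\le\Phi(\lambda')-\Phi(\lambda)+24E.\tag{5}$$

For each pair that is ever live, take the smallest closed interval containing its live times. By Lemma 8 these intervals cover $\{\sigma>\delta\}$. Discard redundant intervals one at a time, until no point lies in three of them. Summing (5) over the remaining intervals bounds their total length by

$$2n(\log\kappa+4E)+24NE.$$

This is at most $L(\delta)$, because $n\le2N$. ∎

The complement of these intervals has infinite length, so a pointwise bound on $\sigma$ does not yet show that the path is straight there. For this we apply Lemma 9 at all levels $\delta$.

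**Theorem 1.** *Fix $0<\beta\le1/2$. For every instance of (1) with strictly feasible primal and dual, there are at most $m(n-m)$ closed intervals of the $\lambda$-axis, of total length*

$$O\big(n\log\bar\chi^*_A+m(n-m)\log n\big),$$

*such that the chord over any interval whose interior avoids them lies in $\mathcal N(\beta)$. The implied constant depends only on $\beta$.*

PROOF. We have $L(2^{-k-1}\delta)\le(k+2)L(\delta)$. Lemma 9 therefore gives

$$\int_{\{\sigma\le\delta\}}\sqrt\sigma\,d\lambda\le\sum_{k\ge0}\sqrt{2^{-k}\delta}\;L(2^{-k-1}\delta)=O\big(\sqrt\delta\,L(\delta)\big).$$

Take $\delta=c_\beta(nt)^{-8}$, where $c_\beta>0$ is a sufficiently small constant. Then $\delta<1/2$ and

$$\int_{\{\sigma\le\delta\}}\sqrt\sigma\,d\lambda\le\frac\beta{2n}.\tag{6}$$

Use the intervals of Lemma 9 for this $\delta$. Their total length is $O(n\log\kappa+N\log n+N\log t)$. The last term is $O(N\log n)$ if $t\le n^2$, and $O(nt)$ otherwise. This gives the stated length.

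On an interval that avoids them we have $\sigma\le\delta$. Lemma 3 and (6) then give $\sum_j|d_j|\le2n\int\sigma\le\beta$, so the chord lies in $\mathcal N(\beta)$. ∎

We call these the *curved intervals*. Below the last of them, the chords converge to a segment that ends at an optimal pair. This segment also lies in $\mathcal N(\beta)$.

## 6 The complexity of following the path

**Theorem 2.** *Suppose the primal and dual of (1) are strictly feasible. Every central point can be joined to an optimal pair by a polygonal line*

1. *in $\mathcal W(1/n)$, with $O(nt'/\log n)$ segments;*
2. *in $\mathcal N(\beta)$, for any fixed $0<\beta\le1/2$, with $O(n^{1.5}\sqrt{tt'})$ segments.*

*The Sonnevend curvature integral $\int_{-\infty}^{\infty}\|p\circ q\|_2^{1/2}\,d\lambda$ is also $O(n^{1.5}\sqrt{tt'})$.*

PROOF. For part 1, apply Theorem 1 with $\beta=1/2$ and use one chord for each straight piece. Cut the curved intervals into pieces of length at most $\log n$, and apply part 3 of Lemma 3. The total is $O(nt'/\log n+N)$, and $N\le nt'/\log n$.

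For part 2, we bound the number of variables involved at each moment. Put $\phi_j=\log\bar x_j$ and $\psi_j=\lambda-\phi_j$. Both functions are nondecreasing and 1-Lipschitz. They are within $\log 2n$ of $\log x_j$ and $\log s_j$, respectively.

Say that $j$ is *$r$-near* at $\lambda$ if $\phi_j$ is within $r$ of some $\log x^*_i$ and $\psi_j$ is within $r$ of some $\log s^*_l$. There are at most $n$ positive optimal values in all, and $d\phi_j+d\psi_j=d\lambda$. Hence the set of times at which $j$ is $r$-near has measure at most $2rn$.

Let $\delta_1=\beta/(8n)$. Suppose $\sigma_j>\delta_1$, and take $i,l$ from Lemma 8. By Lemma 4, the ratios $x_j/x_i$ and $s_j/s_l=x_l/x_j$ have logarithms of size $O(t)$. So do $\xi_i$ and $\zeta_l$. Thus there is an $R=O(t)$ such that $\sigma_j>\delta_1$ implies that $j$ is $R$-near. We enlarge $R$ so that $R\ge2$ and $2n\kappa e^{-R}\le n^{-2}$.

Consider the unit intervals $I$ with integer endpoints that meet a curved interval. There are $\nu=O(nt')$ of them. The rest of the axis needs at most $N+1$ chords. For each $I$, define:

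- $J$, the set of indices that are $R$-near at some time in $I$;
- $J'\supset J$, the set of indices that are $3R$-near throughout $I$;
- $K_I=|J'|$.

The measure bound above gives $\sum_IK_I\le6Rn^2$.

Let $j\in J$ and $k\notin J'$. If $|\phi_j-\phi_k|\le R$ at some time in $I$, then also $|\psi_j-\psi_k|\le R$ at that time. This would make $k$ $(2R+2)$-near throughout $I$, which is false. Lemma 4 now gives $|Q_{jk}|\le n^{-2}$ on $I$. Splitting $\mathbf 1$ into its parts on and off $J'$ in the identity $q=Q\mathbf 1$, we get

$$\|q_J\|_2\le\sqrt{K_I}+1,\qquad\|p_J\|_2\le2\sqrt{K_I}+1.\tag{7}$$

Cut $I$ into $O(\sqrt{K_I}+1)$ pieces of length at most $\beta/(8\sqrt{K_I}+4)$. On each piece, the vectors $\int p_J$ and $\int q_J$ have 2-norm at most $\beta/4$. Hence

$$\sum_{j\in J}|d_j|\le4(\beta/4)^2\le\beta/4.$$

For $j\notin J$ we have $\sigma_j\le\delta_1$ on $I$, so $|d_j|\le2\delta_1$. By Lemma 3, the chord over each piece lies in $\mathcal N(\beta)$.

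The number of pieces is at most a constant times

$$\sum_I(\sqrt{K_I}+1)\le\sqrt{6Rn^2\nu}+\nu=O(n^{1.5}\sqrt{tt'}).\tag{8}$$

Here we used $t'\le nt$ to absorb $\nu$.

Finally, (7) shows that $\|p\circ q\|_2^{1/2}\le2\sqrt{K_I}+2$ on $I$. Outside the unit intervals the integrand is at most $\sqrt{2n\sigma}$. The curvature bound follows from (6) and (8). ∎

## 7 Lower bounds

We prove the wide lower bound in a larger, purely primal neighborhood:

$$\mathcal M(\eta)=\{x\text{ feasible}:\ x\ge\eta\,\hat x(\omega),\text{ where }\omega\text{ is the gap of }x\}.$$

If $(x,s)\in\mathcal W(\eta)$ and $\mu>0$, then $x\in\mathcal M(\eta/n)$. Indeed, any feasible $x'$ with $c^Tx'\le c^Tx$ satisfies $x'_js_j\le n\mu\le nx_js_j/\eta$.

The central path of any $\nu$-self-concordant barrier for the primal feasible region lies in $\mathcal M(1/(4\nu))$. In that case $x'$ is within local distance $\nu+2\sqrt\nu$ of $x$ [14, Theorem 4.2.5], and the unit Dikin ellipsoid is feasible. See also [2, 3].

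**Lemma 10.** *Let $\rho>1$ and $\omega>0$. If a segment in $\mathcal M(\eta)$ contains points with gaps $\omega/\rho$ and $\rho\omega$, then for every $j$,*

$$\eta\,\hat x_j(\omega)\le\hat x_j(\omega/\rho)+\hat x_j(\rho\omega)/\rho.$$

PROOF. The point of the segment with gap $\omega$ is a convex combination of those two points, with weight $1/(\rho+1)$ on the second. ∎

**Theorem 3.** *There is a constant $C$ with the following property. Let $n$ be sufficiently large and $C\log^2n\le T\le2^{n/C}$. Then there is an instance of (1) with at most $n$ variables, strictly feasible primal and dual, and an integer matrix satisfying $\log\bar\chi_A\le T$. In this instance, a polygonal line from a central point with sufficiently large $\mu$ to the optimum needs*

1. *$\Omega(nT/\log(n/\eta))$ segments if it lies in $\mathcal M(\eta)$, for any $0<\eta<1$;*
2. *$\Omega(n^{1.5}T/\sqrt{\log(nT)})$ segments if it lies in $\mathcal N(1/2)$.*

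The construction feeds two interlacing staircases into one polyhedral approximation of the cone $Z\le\sqrt{UV}$, so that the central path sweeps across the cone $\Theta(n)$ times. The approximation adapts the folding construction of Ben-Tal and Nemirovski [4]. Reading the path from coordinatewise maxima follows [1], and the use of repeated constraints as weights follows [8].

PROOF. *Construction.* Let $k=\lfloor n/6\rfloor$. Let $H=\Theta(T)$ be a power of two, with a sufficiently small implied constant. Let $\gamma_0,\dots,\gamma_r$ be the sequence

$$2^H,\ 2^{H/2},\ \dots,\ 4,\ 2,\ 1+\tfrac12,\ 1+\tfrac14,\ \dots,\ 1+2^{-\lceil\log_2k\rceil}.$$

Then $\gamma_{i-1}\le\gamma_i^2$, $\gamma_r\le1+1/k$, and $r=O(\log(nT))$.

All variables below are nonnegative. We minimize $\sum_{h=1}^k2^{hH}y_h$ subject to three groups of constraints. The first group is

$$z_h\le2^{hH},\quad z_h\le y_h\quad(1\le h\le k),\qquad U_0\le\sum_{h\text{ odd}}z_h,\qquad V_0\le\sum_{h\text{ even}}z_h.\tag{9}$$

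The second group is, for $1\le i\le r$,

$$a_i\le U_{i-1},\quad a_i\le V_{i-1},\quad a_i+b_i=U_{i-1}+V_{i-1},\quad U_i=\gamma_ia_i,\quad\gamma_iV_i=b_i,\tag{10}$$

together with $Z\le U_r$ and $Z\le V_r$. The third group introduces $k$ copies of $Z$ by the equations $Z_h=Z$.

Clear denominators and add slack variables. The matrix has full row rank. It has $5k+6r+7$ columns, which is at most $n$ when $C$ is large. Choosing small positive values in order gives a strictly feasible point. The optimal value is zero and the optimum is unique, so the dual is strictly feasible too.

*Condition number.* The rows of the first and third groups form a totally unimodular matrix. They are obtained from two rows with disjoint supports and entries in $\{0,\pm1\}$ by appending signed unit rows and columns. Expanding along the remaining rows bounds every subdeterminant by the product of their 1-norms, which is $2^{O(H+\log^2n)}$. Since the matrix is integral, this also bounds $\kappa$. Hence $\log\bar\chi_A\le T$.

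*The cone.* The constraints (10) imply $U_iV_i=a_ib_i\le U_{i-1}V_{i-1}$. Thus every feasible point satisfies

$$Z\le\sqrt{U_0V_0}.\tag{11}$$

Conversely, suppose $V_0/U_0\in[\gamma_0^{-2},\gamma_0^2]$, and choose $a_i=\min(U_{i-1},V_{i-1})$ for every $i$. This preserves the product $U_iV_i$. By induction it also gives $V_i/U_i\in[\gamma_i^{-2},\gamma_i^2]$. Without changing the variables in (9), we can therefore achieve

$$Z\ge\sqrt{U_0V_0}/\gamma_r.\tag{12}$$

*The staircases.* Let $u(\tau)$ and $v(\tau)$ be the maxima of $\min(hH,\tau-hH)$ over odd and even $h$, respectively. With gap at most $2^\tau$, we must have $U_0\le k2^u$ and $V_0\le k2^v$. Taking $y_h=2^{\tau-hH}/k$ achieves $U_0=2^u/k$ and $V_0=2^v/k$ simultaneously.

For $1\le h<k$ and $2hH\le\tau\le2(h+1)H$, we have

$$\{u,v\}=\{hH,\ \tau-(h+1)H\}.$$

So on $[2H,2kH]$ we have $u+v=\tau-H$ and $|v-u|\le H$. At the points $\tau=2hH$, the difference $v-u$ alternates between $H$ and $-H$.

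By Lemma 1 applied to $y_1$, the gap of the central point tends to infinity with $\mu$. Our polygonal line therefore contains a portion that goes from gap $2^{2kH}$ to gap $2^{2H}$ without leaving this range. We count the segments in that portion.

*Part 1.* In this range, (11) and (12) give

$$\frac1{2k}\,2^{-H/2}\sqrt\omega\le\hat x_Z(\omega)\le k\,2^{-H/2}\sqrt\omega.$$

Lemma 10 then forces $\rho\le16k^4/\eta^2$. Each segment thus covers an interval of $\tau$ of length $O(\log(n/\eta))$. The whole range has length $\Omega(nT)$.

*Part 2.* Let $(x,s)\in\mathcal N(1/2)$ have gap $2^\tau$ in this range. Since $x\in\mathcal M(1/(2n))$,

$$\log_2(V_0/U_0)=v(\tau)-u(\tau)+O(\log n).\tag{13}$$

In particular $V_0/U_0\in[\gamma_0^{-2},\gamma_0^2]$. Let $x'$ be the feasible point given by (12), and let $Z'$ be its value of $Z$.

The two points have the same cost, so $s^T(x'-x)=0$. They differ only in the $k$ copies of $Z$ and in $6r+3$ other coordinates. Every product $x_js_j$ lies in $[\mu/2,3\mu/2]$. If $Z'\ge Z$, it follows that

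$$k\,\frac\mu2\Big(\frac{Z'}Z-1\Big)\le(6r+3)\,\frac{3\mu}2.$$

In either case we obtain

$$\sqrt{U_0V_0}\le(1+\varepsilon)Z,\qquad\varepsilon=O(r/k).\tag{14}$$

Now take two points on one segment, and let $D,D'$ be their values of $\log(V_0/U_0)$. Rescale their triples $(U_0,V_0,Z)$ so that $U_0V_0=1$. The sum of the rescaled triples is a positive multiple of a triple on the segment, so it satisfies (14). By (11), its last coordinate is at most 2. Therefore

$$\cosh\frac{D-D'}4\le1+\varepsilon,$$

which gives $|D-D'|=O(\sqrt{r/k})$.

By (13), the total variation of $\log(V_0/U_0)$ along the line is $\Omega(kH)$. The number of segments is therefore $\Omega(kH\sqrt{k/r})$, as claimed. ∎

For $T\ge n\log n$, every matrix with at most $n$ columns and $\log\bar\chi_A\le T$ has $t'=O(T)$. Thus for $n\log n\le T\le2^{n/C}$, Theorems 2 and 3 agree up to a constant factor in the wide neighborhood, and up to a factor $O(\sqrt{\log T})$ in the narrow one.

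## 8 Integer data

We now specialize to the combinatorial linear programs of Tardos [17].

**Corollary 1.** *Suppose $A$ has integer entries of absolute value $n^{O(1)}$, and that (1) and its dual are strictly feasible. Then the central path can be followed with $O(mn)$ segments in $\mathcal W(1/n)$, and with $O(mn^{1.5}\log n)$ segments in $\mathcal N(\beta)$ for fixed $\beta$. Over this class of instances, the worst-case number of segments in $\mathcal W(1/n)$ is $\Theta(n^2)$, and it is attained with entries of size $O(n)$.*

PROOF. Hadamard's inequality gives $\log\kappa=O(m\log n)$, so $t'=O(m\log n)$. The upper bounds follow from Theorem 2.

For the lower bound, use the construction of Theorem 3 with $H=\Theta(n\log n)$. Replace each equation in (10) whose multiplier exceeds $n$ by a chain of equations whose multipliers are powers of two not exceeding $n$. This adds $O(H/\log n+r)=O(n)$ variables and leaves $\hat x_Z$ unchanged. All entries are now $O(n)$. The proof of part 1 of Theorem 3 gives $\Omega(kH/\log n)=\Omega(n^2)$ segments. ∎

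## 9 Application to flow problems

For a totally unimodular matrix, $\kappa=1$ and $t=O(\log n)$. Theorem 2 then gives $O(n^2)$ segments in the wide neighborhood and $O(n^2\log n)$ in the narrow one. The next result shows that the second term in Theorem 1 cannot simply be dropped.

**Theorem 4.** *Let $k\ge2$, $n=5k^2$ and $0<\eta<1$. There is a minimum-cost circulation problem with $n$ variables in standard form, and with strictly feasible primal and dual, that has the following property. Every polygonal line in $\mathcal M(\eta)$ from a central point with sufficiently large $\mu$ to the optimum has at least $k^2(k-1)$ segments.*

PROOF. The network has a root, $k$ left nodes and $k$ right nodes. There is an uncapacitated arc of cost zero from each left node to each right node.

There are also $M=2k^2$ numbered arcs. For $0\le h<k$ and $1\le a,b\le k$:

- arc $2kh+a$ goes from the root to left node $a$;
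- arc $2kh+k+b$ goes from right node $b$ to the root.

Arc $i$ has capacity $\rho^{2i}$ and cost $\rho^{2Mi}$, where $\rho=5n/\eta$. Including capacity slacks, there are $5k^2$ variables. Every arc lies on a directed cycle, and zero flow is the unique optimum. Hence both the primal and the dual are strictly feasible.

Fix $h\le k-2$ and $a,b$, and set

$$i=2kh+a,\qquad l=2kh+k+b,\qquad Y=\rho^{2i},\qquad\omega=\rho^{2i+2Ml}.$$

Let $j$ be the arc from left node $a$ to right node $b$. We make three estimates.

- Sending $Y/2$ around the cycle $i,j,l$ shows that $\hat x_j(\omega)\ge Y/2$.
- Every arc entering $a$ is numbered at most $i$ or more than $l$. Capacities bound the former and costs bound the latter, so $\hat x_j(\rho\omega)\le kY$.
- Every arc leaving $b$ is numbered less than $i$ or at least $l$. In the same way, $\hat x_j(\omega/\rho)\le kY/\rho$.

Since $\rho>4k/\eta$, these estimates violate the inequality of Lemma 10. No segment can therefore span the gaps from $\omega/\rho$ to $\rho\omega$.

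The exponents $2i+2Ml$ are distinct even integers below $2M^2$. Thus the $k^2(k-1)$ open intervals $(\omega/\rho,\rho\omega)$ are disjoint and lie below $\rho^{2M^2}$. Arc $M$ can carry flow $\rho^2\ge2n$, so by Lemma 1 it carries at least 1 on the central path for large $\mu$. The line therefore starts at gap at least $\rho^{2M^2}$, and it must have a vertex in each of these intervals. ∎

The matrix in this example does not depend on $\rho$, which may be taken arbitrarily large. So these turns cannot be grouped into $O(n)$ curved pieces whose lengths depend only on $A$.

## 10 Conclusions

The central path can have superlinearly many curved pieces, but the condition number contributes only $O(n\log\bar\chi^*_A)$ to their total length. For $n\log n\le\log\bar\chi_A\le n^{O(1)}$, this determines the worst-case number of segments up to a constant factor in the wide neighborhood, and up to $O(\sqrt{\log n})$ in the narrow one. Several questions remain.

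1. What is the correct additive term in Theorem 1? For $m=\Theta(n)$, our bounds place it between $n^{1.5}$ and $n^2$, up to logarithms. The potential loses $O(\log n)$ for each live pair, so it gives no information about turns shorter than this.

2. Can the factor $\sqrt{\log(nT)}$ be removed from Theorem 3? It comes from the number of folds used to approximate the cone.

3. Is there an analogue of Theorem 1 for monotone linear complementarity problems? A variable there can decrease like $\sqrt\mu$ over an arbitrarily long interval, so straight segments would have to be replaced by a larger class of arcs.
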